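# Sharp noise amplification law for identification of a stable LTI plant from one setpoint change

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a stable single-input single-output linear time-invariant (LTI) plant can be identified from one step of height $V$. The order and initial state of the plant are unknown, and its output disturbance is bounded by a known $\varepsilon$. The error is measured by the peak-to-peak gain. Let $W$ be the area under the non-increasing envelope of the group delay of the plant poles. The following is proved with absolute constants: 1) once the records before and after the step are longer than a fixed multiple of the maximal group delay, one identifier has error $O(W\varepsilon/V)$ for every plant, with no excitation assumption; 2) for every minimal plant and all sufficiently small $\varepsilon$, no identifier has a smaller order of worst-case error near that plant, whatever input of total variation $V$ is used. The optimal identifier is a non-convex search. For a plant starting from rest, two convex procedures with weaker guarantees are also given. The basis of these results is a sharp inequality for the total variation of exponential sums.

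## Introduction

Many industrial plants are run on a schedule of constant setpoints. Their only informative data are the transients that follow setpoint changes, and these are corrupted by disturbances and by an unknown initial state. The persistent excitation (PE) condition fails in this regime.

Several families of adaptation laws converge without PE. They include concurrent learning [2], integral laws [3], regressor extension schemes [4] and hybrid finite-time estimators [5]. Glushchenko, Petrov and Lastochkin [1] treat a constant input, initial conditions and a bounded disturbance together. They weight the data by $e^{-\beta t}$ and show that, under initial excitation, the parameter error approaches a ball.

The radius of that ball depends on the excitation degree. For a step input, this degree is a property of the unknown plant and can be arbitrarily small. Estimation of the order from excitation levels also deteriorates with noise [6]. Such results do not say how good a model one transient can provide, or whether another method would do better.

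Worst-case identification theory answers questions of this kind mainly for designed inputs [7]. Bringing the peak-to-peak error down to a fixed multiple of the noise level takes a number of samples that is exponential in the order, both for finite impulse responses [8] and for rational models [9]. For step data, the bias of Laguerre models is computed in [10]. Under stochastic noise, Ninness and Hjalmarsson [11] express the asymptotic variance of a frequency response estimate through a reproducing kernel determined by the poles. That is the closest precedent for the law proved here, although it is a large-sample result for stationary excitation.

The missing tool is a bound on the gain of a rational system in terms of its step response. The known comparison with the $H_\infty$ norm [12] does not give one. For real poles it is elementary, because the impulse response has fewer than $n$ zeros. Complex poles allow infinitely many sign changes, and I know of no sharp bound for them in the literature on exponential sums [13, 14].

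This paper proves such a bound and derives from it the optimal error of the step test, plant by plant. For order $n\ge2$ and damping ratios at least $\zeta\le1/2$, the minimax error of a sufficiently long test has order $n\varepsilon/(\zeta V)$.

Three ideas are borrowed. The use of Blaschke products for exponential sums goes back to Newman [13]. Selection of the simplest unfalsified model appears in [7]. The reversed-numerator argument in Lemma 1 has a discrete-time counterpart in [15].

## Problem statement

Consider the plant

$$\dot x=Ax+Bu,\qquad y=C^Tx+w,\qquad |w(t)|\le\varepsilon, \tag{1}$$

where $u,y$ are scalar and $A\in\mathbb R^{n\times n}$ is Hurwitz. The order $n\ge1$ and the matrices are unknown, and the realization need not be minimal. Its transfer function is $G=Z/R$, where

$$R(s)=\det(sI-A)=\prod_{k=1}^n(s+\lambda_k),\qquad \sigma_k=\operatorname{Re}\lambda_k>0,\qquad \zeta_k=\sigma_k/|\lambda_k|.$$

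The output is recorded on $[-T,T]$. The input equals a constant $u_-$ for $t<0$ and a constant $u_+$ for $t\ge0$, with $V=|u_+-u_-|>0$. The state $x(-T)$ is unknown and may be arbitrarily large. The plant *starts from rest* if it is known that $u_-=0$ and $x(0)=0$. In that case we take $u_+=V$ and use only the record on $[0,T]$.

The notation $a\lesssim b$ means $a\le cb$ with an absolute constant $c$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

*Definition 1*: Let $\Delta$ be a stable proper transfer function with unit step response $f$. Put

$$\|\Delta\|_1=\operatorname{Var}f=|f(0)|+\int_0^\infty|f'|\,dt,\qquad \|\Delta\|_\infty=\sup_{\xi\in\mathbb R}|\Delta(i\xi)|,$$

$$N_T(f)=\sup_{0<t\le T}\Big(\frac1t\int_0^t|f|^2\Big)^{1/2}\le\sup_{[0,T]}|f|.$$

Thus $\|\hat G-G\|_1$ is the largest error with which a model $\hat G$ predicts the zero-state response to an input with $|u|\le1$.

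*Definition 2*: The group delay of $1/R$ and its envelope are

$$\tau(\xi)=\operatorname{Re}\frac{R'(i\xi)}{R(i\xi)}=\sum_k\frac{\sigma_k}{|i\xi+\lambda_k|^2},\qquad \tau^*(\xi)=\max_{\eta\ge\xi}\tau(\eta).$$

They define three numbers:

$$D(R)=\max_\xi\tau(\xi),\qquad H(R)=\max_{\xi>0}\xi\tau(\xi),\qquad W(R)=\int_0^\infty\tau^*(\xi)\,d\xi. \tag{2}$$

The argument $R$ is omitted when it is clear. The function $\tau$ is even. All three numbers are subadditive under multiplication of polynomials, and $H\le W$. Both $H$ and $W$ are independent of the time scale. Integration of the individual terms of $\tau$ and of their envelopes gives

$$\frac{\pi n}2\le W\le\frac{\pi n}2+\sum_{\operatorname{Im}\lambda_k>0}\frac{\operatorname{Im}\lambda_k}{\sigma_k}. \tag{3}$$

The aim is an identifier whose error:

– vanishes when $\varepsilon=0$ and does not drift as $T$ grows;

– is bounded independently of the initial state and of the excitation degree;

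– is optimal, up to an absolute factor, at each minimal plant for small noise.

## Main results

The first theorem shows how far the response to one step controls the responses to all other inputs.

*Theorem 1.* Let $R$ be a real Hurwitz polynomial of degree $n\ge1$.

1) Let $\Delta=P/R$ be real and proper, with step response $f$. If $T\ge64D$, then

$$\|\Delta\|_1\lesssim W\,N_T(f),\qquad \|\Delta\|_\infty\lesssim H\,N_T(f). \tag{4}$$

2) There is a real strictly proper $\Delta=P/R^2$ with $P(0)=0$ whose step response satisfies $|f|\le1$ on $[0,\infty)$, and for which $\|\Delta\|_1\gtrsim W$. There is also such a $\Delta$ with $\|\Delta\|_\infty\gtrsim H$.

Squaring $R$ only doubles $W$ and $H$. Hence (4) is sharp for every pole configuration once the poles are doubled, and doubled poles are what a perturbation of an unknown denominator produces. By (3), the theorem also gives

$$\int_0^\infty|f'|\,dt\lesssim\Big(\sum_k\frac{|\lambda_k|}{\operatorname{Re}\lambda_k}\Big)\sup_{t\ge0}|f|\qquad\text{for real-valued } f(t)=\sum_kc_ke^{-\lambda_kt}.$$

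*Remark 1*: One has $N_\infty(f)^2\asymp\sup_{\beta>0}\beta\int_0^\infty e^{-\beta t}|f|^2dt$. In this sense (4) uses the weighting of [1] with all memory factors $\beta$ at once.

The identifier is defined as follows. A *candidate* is a stable system of the form (1), of any order, together with a state at time $-T$, such that:

– its characteristic polynomial satisfies $D(\hat R)\le T/128$;

– its noise-free output is within $\varepsilon$ of $y$ on $[-T,T]$.

The identifier returns the transfer function $\hat G$ of any candidate whose $W(\hat R)$ is at most twice the infimum over all candidates. If there is no candidate, it returns zero. It uses only the record and $\varepsilon$.

*Theorem 2.*

1) For every plant (1), initial state and admissible disturbance, and every $T\ge128D$,

$$\|\hat G-G\|_1\lesssim W\varepsilon/V. \tag{5}$$

2) Let $Z$ and $R$ be coprime, and let $\varepsilon/V>0$ be below a threshold that depends on $G$. Then there is a stable plant $G'$ of order $n$, with $G'(0)=G(0)$, such that

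$$\|G'-G\|_1\gtrsim W\varepsilon/V,$$

while the zero-state responses of $G$ and $G'$ to every input of total variation at most $V$ (initial jump included) differ by at most $\varepsilon$ for all $t\ge0$. The coefficients of $G'$ tend to those of $G$ as $\varepsilon/V\to0$. Consequently, every identifier that uses such an input has worst-case error $\gtrsim W\varepsilon/V$ on $\{G,G'\}$.

3) For a plant starting from rest, both statements also hold with $\|\cdot\|_\infty$ and $H$ in place of $\|\cdot\|_1$ and $W$. Here the candidates start from rest and are ranked by $H(\hat R)$.

*Corollary 1.* Let $n\ge2$, $0<\zeta\le1/2$ and $\varepsilon,T>0$. Consider the plants (1) of order at most $n$ with all $\zeta_k\ge\zeta$ and $D\le T/128$. The minimax $\|\cdot\|_1$ error of the step test over this class is $\asymp n\varepsilon/(\zeta V)$.

*Remark 2*: The lower bound holds even if the order and initial state are known, the record is infinite, and the input is chosen by feedback. Thus, for small noise, one step is optimal up to an absolute factor among all experiments with the same actuator travel.

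The proofs are given in the Appendix. No attempt is made to optimize the constants.

## On two aspects of practical implementation

The identifier above solves a non-convex problem. Two convex procedures are available for a plant starting from rest. Put $\nu=\varepsilon/V$.

The first needs no preliminary model. Fix $h>0$ and split $[0,2^Jh]$ into the blocks $[0,h]$ and $[2^{j-1}h,2^jh]$, $1\le j\le J$. When a block ends, fit to it a polynomial of least degree that stays within $2\nu$ of $y/V$. These polynomials form an estimate $\hat f$ of the step response $f$.

*Theorem 3.* Let the plant start from rest, $\nu>0$, and $h\le(32n^2\max_k|\lambda_k|)^{-1}$. Put $M=\sup_{t\ge0}|f|$ and $L=\ln\big(W(2+M/\nu)\big)$. For every $J\ge1$, the variation of $\hat f-f$ on $[0,2^Jh]$, including its initial value and jumps, is $\lesssim(W+J)L\nu$.

This variation bounds the prediction error on the same horizon for all inputs with $|u|\le1$.

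The second procedure refines a preliminary denominator, which may come from an adaptation law such as that of [1].

*Proposition 1.* Let the plant start from rest, let $\hat R$ be a real monic Hurwitz polynomial of degree $n$, and let $T\ge128D(\hat R)$. Among the models $P/\hat R^2$ with $\deg P<2n$, let $\hat G$ minimize the maximal output error on $[0,T]$. Then

$$\|\hat G-G\|_1\lesssim W(\hat R)\Big(\nu+\|G\|_1\,\big\|(\hat R-R)/\hat R\big\|_1^2\Big). \tag{6}$$

Suppose the preliminary coefficient error is $O(\nu)$, with any plant-dependent constant. Then the second term in (6) is $O(\nu^2)$, so one linear Chebyshev fit attains (5) as $\nu\to0$.

## Examples

All values in this section are computed analytically.

The test plant of [1] is $G=(4s+1)/(s^2+s+4)$. Its group delay $\tau(\xi)=(4+\xi^2)/((4-\xi^2)^2+\xi^2)$ has one maximum on $\xi>0$, at $\xi_0=(\sqrt{60}-4)^{1/2}$. Hence $D\approx2.03$ and $W=\xi_0D+\pi-\arg R(i\xi_0)\approx5.6$.

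No bound like (5) is possible for the coefficients. For $a>0$, the unit step responses of

$$\frac1{s+1}+\frac a{s+2}\qquad\text{and}\qquad\frac1{s+1}+\frac a{s+3}$$

differ by at most $a/2$. If $a\le2\nu$, no method can guarantee an error below $1/2$ in the denominator coefficients. Nevertheless $W=\pi$ for every $a$, so the model error is $\lesssim\nu$.

The two norms can behave quite differently. For $R=\prod_{k=1}^n(s+2^k)$ one has $W=\pi n/2$ but $H\le4$. From rest, one sufficiently long step determines the frequency response of such a plant to within $O(\nu)$, whatever its order.

## Conclusion

The small-noise amplification of the step test has been determined, up to absolute constants, for every stable minimal single-input single-output plant. It is set by the group delay of the poles and does not depend on the zeros or on the excitation degree. For sufficiently long records, the peak-to-peak upper bound holds at every noise level, with unknown order and initial state.

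Two questions are left open: whether (5) can be attained in polynomial time at every noise level, and whether it extends to plants with unknown dead time.

## APPENDIX

### Theorem 1 proof, part 1

For $r>0$ put

$$m_r=\sum_k\min\Big(\frac{|\lambda_k|}r,\frac r{|\lambda_k|}\Big)^{1/2},\qquad q_r=m_r+\max_{r/16\le\xi\le16r}\xi\tau(\xi),\qquad \delta_r=\frac1{4(1+q_r)}.$$

All sums over $r$ run over integer powers of two. Since $0\le|\lambda_k|-|\operatorname{Im}\lambda_k|\le\sigma_k$,

$$|\lambda_k|\,\tau(|\lambda_k|)\ge1/(2\zeta_k). \tag{A.1}$$

In particular $H\ge1/2$. We also have

$$\sum_rm_r\lesssim n,\qquad \sum_rq_r\lesssim W,\qquad 1+q_r\lesssim H. \tag{A.2}$$

The first bound follows by summing geometric series. The second follows from the first, (3), and

$$\max_{r/16\le\xi\le16r}\xi\tau(\xi)\le16r\,\tau^*(r/16)\le512\int_{r/32}^{r/16}\tau^*.$$

For the third, each $\lambda_k$ with $\operatorname{Im}\lambda_k\le0$ contributes at least $1/5$ to the integral of $\tau$ over $[|\lambda_k|,|\lambda_k|+\sigma_k]$. So at most $10\int_\rho^{4\rho}\tau\le10H\ln4$ poles have modulus in any interval $[\rho,2\rho)$. This gives $m_r\lesssim H$.

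*Lemma 1.* If $T\ge64D$, then $N_\infty(f)\le7N_T(f)$.

*Proof.* Write $f=c+g$, where $c$ is constant and $g$ has a strictly proper Laplace transform $Q/R$. By Plancherel's theorem,

$$\int_0^\infty tg^2dt=\frac1{2\pi}\int_{\mathbb R}\Big|\frac QR(i\xi)\Big|^2\Big(\tau(\xi)-\operatorname{Re}\frac{Q'}Q(i\xi)\Big)d\xi.$$

Replacing $Q(s)$ by $Q(-s)$ preserves the modulus on the axis and reverses the sign of the last term. Adding the two identities gives $\int tg^2\le2D\|g\|_2^2$. Hence $\|g\|_{L_2[T/2,\infty)}\le\|g\|_2/4$.

Let $N=N_T(f)$. The intervals $[T/2,T]$ and $[0,T/2]$ give, respectively,

$$|c|\sqrt{T/2}\le\sqrt T N+\|g\|_2/4,\qquad \|g\|_2\le\sqrt{T/2}\,(N+|c|)+\|g\|_2/4.$$

Thus $\|g\|_2\le4\sqrt TN$ and $|c|\le3N$. For $t\ge T$, the root mean square of $f$ on $[0,t]$ is at most $|c|+\|g\|_2/\sqrt t\le7N$. ∎

The next lemma continues the information from the right half-plane slightly across the imaginary axis.

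*Lemma 2.* Let $N_\infty(f)\le1$ and $r>0$.

a) In the set $r/2\le|s|\le2r$, $\big||\arg s|-\pi/2\big|\le\delta_r/2$, the function $\Delta$ has no poles and $|\Delta|\lesssim1+q_r$.

b) With both integrals taken over $1/2\le|\xi|\le2$,

$$\int|\Delta(ir\xi)|^2d\xi\lesssim1+q_r,\qquad \int\Big|\frac d{d\xi}\Delta(ir\xi)\Big|^2d\xi\lesssim(1+q_r)^3.$$

c) If $m_r<1/4$, then $\Delta$ has no poles and $|\Delta|\lesssim1$ in the whole annulus $r/3\le|s|\le3r$.

*Proof.* Rescale time so that $r=1$. Let $F=\Delta/s$ be the Laplace transform of $f$.

*Step 1: a bound on rays.* We have $\int_0^t|f|^2\le t$ and $\int_0^t|f|\le t$. Integration by parts and Plancherel's theorem give, for $a>0$,

$$\int_{\mathbb R}|F(a+i\xi)|^2d\xi\le\pi/a,\qquad |F(a+i\xi)|\le1/a. \tag{A.3}$$

Fix $0<\delta\le\pi/4$ and $\rho_0>0$. Let $s=\rho e^{\pm i(\pi/2-\delta)}$ with $\rho_0\le\rho\le2\rho_0$, and put $\ell=\frac12\rho_0\sin\delta$. Bound $|F(s)|^2$ by its mean over the disc of radius $\ell$ about $s$. These discs lie in the strip $\ell\le\operatorname{Re}s\le5\ell$, and each point is covered for a set of $\rho$ of length at most $2\ell$. Therefore

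$$\int_{\rho_0}^{2\rho_0}|\Delta(s)|^2\frac{d\rho}\rho\le2\rho_0\cdot\frac2{\pi\ell}\int_\ell^{5\ell}\frac\pi a\,da\lesssim\frac1\delta. \tag{A.4}$$

*Step 2: continuation.* Put $s=-e^z$, $z=x+i\theta$, and $\Psi(z)=\Delta(-e^z)$. The two rays become the edges of the strip $|\theta|\le\pi/2+\delta$. The poles of $\Psi$ in the strip are among the points $z_k=\ln\lambda_k=x_k+i\theta_k$, where $|\theta_k|<\pi/2$. With $\gamma=\pi/(\pi+2\delta)\in[2/3,1)$, define

$$b(z)=\prod_k\frac{e^{\gamma z}-e^{\gamma z_k}}{e^{\gamma z}+e^{\gamma\bar z_k}},\qquad \Phi(z)=\frac{\Psi(z)b(z)}{\cosh^2(z/2)}.$$

In the strip, $|b|\le1$ and $|\cosh^2(z/2)|\asymp e^{|x|}$. The function $\Phi$ is analytic on the closed strip. It decays exponentially as $|x|\to\infty$, because $\Delta$ is bounded near $0$ and $\infty$.

By (A.4), the integral $\int|\Phi(x+i\theta)|^2dx$ is $\lesssim1/\delta$ on both edges. It is convex in $\theta$, since $|\Phi|^2$ is subharmonic. Hence

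$$\int_{|x|\le\ln4}|\Psi b|^2(x+i\theta)\,dx\lesssim1/\delta\qquad\text{for all }|\theta|\le\pi/2+\delta. \tag{A.5}$$

*Step 3: a lower bound on $|b|$.* A direct calculation gives

$$|b(z)|^{-2}=\prod_k(1+E_k),\qquad E_k=\frac{2\cos\gamma\theta\,\cos\gamma\theta_k}{\cosh\gamma(x-x_k)-\cos\gamma(\theta-\theta_k)}.$$

Let $|x|\le\ln4$. Call an index $k$ far if $|x_k|>\ln16$, and near otherwise. For far $k$ the denominator is $\gtrsim e^{|x_k|/2}$, so

$$\sum_{\rm far}E_k\lesssim m_1\cos\gamma\theta. \tag{A.6}$$

Now take $\delta=\delta_1$ and $|\theta-\pi/2|\le\delta$. The neighbourhood of $-\pi/2$ is treated symmetrically. Here $\cos\gamma\theta\le2\delta$, so the sum (A.6) is $\lesssim1$.

For near $k$, let $\alpha_k=\pi/2-|\theta_k|=\arcsin\zeta_k$. By (A.1), $q_1\ge1/(2\zeta_k)$, so $\delta\le\alpha_k/2$. Thus

$$\cos\gamma\theta_k\le\delta+\alpha_k\lesssim\sigma_k.$$

Let $z^0=x+i\pi/2$. Since $|z^0-z_k|\ge\alpha_k\ge2\delta$, we have $|z-z_k|\ge|z^0-z_k|/2$. Also $\gamma|\theta-\theta_k|<\pi$. The denominator of $E_k$ is therefore

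$$\gtrsim|z-z_k|^2\gtrsim|z^0-z_k|^2\gtrsim|ie^x-\lambda_k|^2,$$

where the last step uses that $\exp$ is $16$-Lipschitz on $\operatorname{Re}z\le\ln16$. It follows that

$$\sum_{\rm near}E_k\lesssim\delta\,\tau(e^x)\lesssim\delta q_1\le1.$$

So $|b|\gtrsim1$ on the two rectangles $|x|\le\ln4$, $\big||\theta|-\pi/2\big|\le\delta$. In particular, they contain no poles.

*Step 4: conclusions.* By (A.5), the integral of $|\Psi|^2$ along each horizontal segment of these rectangles is $\lesssim1/\delta$. This is the first bound in b). It also shows that the area integral of $|\Psi|^2$ over the rectangles is $\lesssim1$.

On a disc $U$ of radius $\delta/2$ about $z$,

$$|\Psi(z)|^2\lesssim\delta^{-2}\iint_U|\Psi|^2,\qquad|\Psi'(z)|^2\lesssim\delta^{-4}\iint_U|\Psi|^2.$$

The first inequality gives a). Integrating the second over $|x|\le\ln2$, $\theta=\pm\pi/2$, gives $\lesssim\delta^{-3}$, which completes b).

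If $m_1<1/4$, all indices are far. Take $\delta=\pi/4$. By (A.5) and (A.6), the area integral of $|\Psi|^2$ over $|x|\le\ln4$, $|\theta|\le3\pi/4$ is $\lesssim1$. Discs of radius $1/4$ then give $|\Psi|\lesssim1$ for $|x|\le\ln3$, $|\theta|\le2\pi/3$. In the remaining sector $|\arg s|\le\pi/3$, (A.3) gives $|\Delta|\le2$. This proves c). ∎

We now prove (4). By Lemma 1 it suffices to treat $N_\infty(f)\le1$. The bound on $\|\Delta\|_\infty$ follows from Lemma 2a and (A.2).

Let $\|v\|_{\mathcal A}$ denote the $L_1$ norm of the inverse Fourier transform of $v$. This norm is dilation invariant and satisfies the Carlson–Beurling inequality $\|v\|_{\mathcal A}^2\lesssim\|v\|_2\|v'\|_2$. Fix a smooth $\varphi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Put $\chi_r(\xi)=\varphi(\xi/r)-\varphi(2\xi/r)$, and consider the dyadic $r$ in $[2^{-j},2^j]$.

Call $r$ active if $m_r\ge1/4$. By (A.2) there are $\lesssim n$ active values. For each of them, Lemma 2b gives

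$$\|\chi_r\Delta(i\cdot)\|_{\mathcal A}\lesssim1+q_r\le5q_r.$$

Their total contribution is $\lesssim W$.

The other values form $\lesssim n$ runs of consecutive powers of two. For a run from $r_1$ to $r_2$, Lemma 2c gives a Laurent expansion $\Delta=\sum_{p\in\mathbb Z}c_ps^p$ on $r_1/3\le|s|\le3r_2$, with

$$|c_p|\lesssim(3r_2)^{-p},\qquad|c_{-p}|\lesssim(r_1/3)^p\qquad(p\ge0).$$

The constant term contributes $\lesssim1$, because the sum of $\chi_r$ over the run equals $\varphi(\xi/r_2)-\varphi(2\xi/r_1)$. The Carlson–Beurling inequality gives $\|\chi_r\xi^{\pm p}\|_{\mathcal A}\lesssim(1+p)2^pr^{\pm p}$. The other terms therefore contribute

$$\lesssim\sum_{r_1\le r\le r_2}\ \sum_{p\ge1}(1+p)(2/3)^p\big[(r/r_2)^p+(r_1/r)^p\big]\lesssim1.$$

Altogether $\big\|\sum_r\chi_r\Delta(i\cdot)\big\|_{\mathcal A}\lesssim W+n\lesssim W$, uniformly in $j$. As $j\to\infty$, these multipliers converge boundedly to $\Delta(i\xi)$ for $\xi\ne0$. Their inverse transforms thus converge, as distributions, to the impulse response of $\Delta$, including its atom at zero. The total mass of a measure is lower semicontinuous under this convergence, so $\|\Delta\|_1\lesssim W$. ∎

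### Theorem 1 proof, part 2

One bounded oscillating pulse is built from each octave of poles. Pulses with different time scales are then added.

*Step 1: octaves.* For dyadic $r$, let $R_r$ be the real factor of $R$ formed by the poles with $r\le|\lambda_k|<2r$. Empty octaves are omitted. Let $\tau_r$ be the group delay of $1/R_r$, let $\xi_r$ maximize it on $[r/2,\infty)$, and put $t_r=\tau_r(\xi_r)$. By (A.1) applied to $R_r$, we have $rt_r\ge1/4$.

For $|\xi|\le r/2$, these poles satisfy $|\lambda_k|/2\le|i\xi+\lambda_k|\le3|\lambda_k|/2$, so $\tau_r(\xi)\le9\tau_r(r/2)$. For $\xi\ge4r$ we similarly get $\tau_r(\xi)\le(12r/\xi)^2\tau_r(4r)$. Hence $\tau_r(\xi)\lesssim t_r\min(1,r^2/\xi^2)$. Summing over $r$ gives

$$W\lesssim\sum_rrt_r,\qquad H\lesssim\max_r\,rt_r. \tag{A.7}$$

*Step 2: one pulse.* With the product taken over the poles of $R_r$, put

$$B_r(s)=\prod\frac{s-\bar\lambda_k}{s+\lambda_k},\qquad K(s)=\frac{1-B_r(s)/B_r(i\xi_r)}{s-i\xi_r}.$$

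The function $K$ is strictly proper with denominator $R_r$. Let $\kappa$ be its inverse Laplace transform. On the imaginary axis, $|B_r|=1$ and $B_r'/B_r=-2\tau_r$. In particular $K(i\xi_r)=2t_r$.

Since $1/\sigma_k\le\max\tau_r$, we have $|\tau_r'|\le\sum|i\xi+\lambda_k|^{-2}\lesssim t_r^2$. Thus $|B_r'|\lesssim t_r$ and $|B_r''|\lesssim t_r^2$ on the axis. As $K$ is a divided difference of $B_r$ up to a unimodular factor,

$$|K(i\xi)|\lesssim\min\big(t_r,|\xi-\xi_r|^{-1}\big),\qquad|K'(i\xi)|\lesssim t_r\min\big(t_r,|\xi-\xi_r|^{-1}\big).$$

Therefore $\|\kappa\|_2^2\lesssim t_r$ and $\|t\kappa\|_2^2\lesssim t_r^3$. In the right half-plane $|K(s)|\le2/|s-i\xi_r|$, so Plancherel's theorem on $\operatorname{Re}s=1/t$ gives $\int_0^t|\kappa|^2\lesssim t$.

Define $f_r=(\kappa*\kappa)/t_r$, whose transform is $K^2/t_r$. Then $tf_r=2(t\kappa)*\kappa/t_r$. The Cauchy–Schwarz inequality and Plancherel's theorem give

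$$|f_r(t)|\lesssim\min(t/t_r,\,t_r/t),\qquad\|tf_r\|_2\lesssim t_r^{3/2},\qquad\int_0^\infty f_re^{-i\xi_rt}dt=4t_r. \tag{A.8}$$

Let $I_r=[t_r/a,\,at_r]$, where $a$ is a large absolute constant. By (A.8), the integral of $|f_r|$ outside $I_r$ is $\lesssim t_r/\sqrt a$. So $\big|\int_{I_r}f_re^{-i\xi_rt}dt\big|\ge2t_r$. Integration by parts, with $\xi_r\ge r/2$, gives

$$rt_r\le O(1/a)+\int_{I_r}|f_r'|.$$

Since $rt_r\ge1/4$, a sufficiently large $a$ yields

$$\int_{I_r}|f_r'|\ge rt_r/2. \tag{A.9}$$

*Step 3: adding the pulses.* Group the octaves by the value of $\lfloor\log_2t_r\rfloor$, and keep the largest $r$ in each group. The kept set $S$ satisfies $\sum_Srt_r\ge\frac14\sum_rrt_r\gtrsim W$.

By (A.8), $f=\sum_S\pm f_r$ satisfies $|f|\lesssim1$ for every choice of signs. Each time $t$ lies in $\lesssim1$ of the intervals $I_r$, $r\in S$. For independent uniform signs, Jensen's inequality and (A.9) give

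$$\mathbb E\int|f'|\ge\int\max_S|f_r'|\gtrsim\sum_S\int_{I_r}|f_r'|\gtrsim W.$$

Fix signs that attain this bound. Either the real or the imaginary part of $f$ has variation $\gtrsim W$. That part solves $R(d/dt)^2f=0$ and vanishes at $t=0$. It is therefore the step response of a real strictly proper $P/R^2$ with $P(0)=0$. Division by an absolute constant proves the first assertion.

For the second, take a single pulse with the largest $rt_r$. The transfer function with step response $f_r$ has modulus $4\xi_rt_r\gtrsim H$ at $i\xi_r$, by (A.7) and (A.8). Pass to the real or imaginary part of $f_r$ as before. ∎

### Theorem 2 proof

1) The true plant is a candidate, so $W(\hat R)\le2W$. Hence $W(R\hat R)\le3W$ and $D(R\hat R)\le T/64$.

Let $f$ be the step response of $\hat G-G$. Let $z(t)$, $t\ge0$, be the difference that the two noise-free outputs would have at time $t-T$ if the input stayed equal to $u_-$. The actual difference after the step is

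$$v(t)=z(t+T)+(u_+-u_-)f(t).$$

Both $z$ and $v$ are step responses of proper transfer functions with denominator $R\hat R$. Both are bounded by $2\varepsilon$ on $[0,T]$. Theorem 1 gives $\operatorname{Var}z+\operatorname{Var}v\lesssim W\varepsilon$. Since $\operatorname{Var}z(\cdot+T)\le\operatorname{Var}z$, we obtain $V\operatorname{Var}f\lesssim W\varepsilon$.

2) Take $\Delta=P/R^2$ from Theorem 1. By coprimeness, $P=Z_1R-ZR_1$ for real polynomials $Z_1,R_1$ of degree less than $n$. Put $\eta=\varepsilon/(2V)$ and $G'=(Z+\eta Z_1)/(R+\eta R_1)$. For small $\eta$ this plant is stable, and

$$G'-G=\frac{\eta P}{R(R+\eta R_1)}=\eta\Delta-\eta^2\Delta\,\frac{R_1}{R+\eta R_1}.$$

Thus $G'(0)=G(0)$, and the last term is $O(\eta^2)$ in $\|\cdot\|_1$. For small $\eta$ it follows that $\|G'-G\|_1\gtrsim W\eta$, while the step response $d$ of $G'-G$ satisfies $|d|\le2\eta$.

The response of $G'-G$ to an input $u$ is $\int d(t-t')\,du(t')$. It is bounded by $2\eta V=\varepsilon$ when $u$ has total variation at most $V$. So the record produced by $G$ with $w=0$ is also produced by $G'$ with an admissible disturbance. Any estimate is at distance at least $\|G'-G\|_1/2$ from one of the two plants.

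3) From rest, the step response of $\hat G-G$ is bounded by $2\varepsilon/V$ on $[0,T]$, and $H(R\hat R)\le3H$. The second inequality in (4) gives the upper bound. For the lower bound, repeat 2) with the second $\Delta$ of Theorem 1, using $\|\cdot\|_\infty\le\|\cdot\|_1$ for the remainder. ∎

### Corollary 1 proof

The upper bound follows from (3) and (5). For the lower bound, take $G=1/R$ with

$$R=(s^2+3\zeta s+1)^{\lfloor n/2\rfloor}(s+1)^{n-2\lfloor n/2\rfloor}.$$

Its damping ratios exceed $\zeta$, and $W\ge\tau(1)\gtrsim n/\zeta$. Rescale time so that $D<T/128$.

For a sufficiently small noise level $\varepsilon'$, the plant $G'$ of Theorem 2 also belongs to the class. Multiply both transfer functions by $\varepsilon/\varepsilon'$, and start both plants in equilibrium with $u_-$. Their static gains agree, so their outputs coincide before the step and differ by at most $\varepsilon$ after it. Their distance is $\gtrsim n\varepsilon/(\zeta V)$. ∎

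### Theorem 3 proof

It suffices to find, on each block $j=0,\dots,J$, a polynomial $p_j$ of degree at most $d_j$ that equals $f$ at the left endpoint and satisfies

$$\int_{\text{block }j}|f'-p_j'|\le\nu,\qquad\text{with}\quad\sum_jd_j\lesssim(W+J)L. \tag{A.10}$$

Indeed, $p_j$ is then within $2\nu$ of $y/V$, so the fitted polynomial has degree at most $d_j$. On the block, $|\hat f-f|\le3\nu$ and $|\hat f-p_j|\le4\nu$. The polynomial $\hat f-p_j$ has at most $d_j$ monotone pieces, so its variation is at most $8\nu d_j$. Each jump of $\hat f$ is at most $6\nu$, and the theorem follows by summation.

*The first block.* The condition on $h$ gives $m_{1/h}<1/4$. By Lemma 2c, $|G|\lesssim M$ on the circle $|s|=1/h$, which encloses all poles. Truncating the Taylor series of $e^{st}$ in

$$f'(t)=\frac1{2\pi i}\oint e^{st}G(s)\,ds$$

gives the first condition in (A.10) with $d_0\lesssim L$.

*The other blocks.* Form a contour $\Gamma$ from the segments $\{\rho e^{\pm i(\pi/2+\delta_r/2)}:r\le\rho\le2r\}$, with $r$ dyadic, joined by circular arcs. By Lemma 2a and (A.2), all poles lie to the left of $\Gamma$, and $|G|\lesssim WM$ on $\Gamma$.

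Assign each arc to the adjacent index with the smaller $\delta_r$. This divides $\Gamma$ into pieces $\Gamma_r$ of length $\lesssim r$, on which $|s|\le2r$ and $\operatorname{Re}s\le-cr/(1+q_r)$ with an absolute $c>0$. Since $q_r$ is bounded, the residue theorem gives

$$f'(t)=\frac1{2\pi i}\int_\Gamma e^{st}G(s)\,ds\qquad(t>0).$$

Fix a block $[t,2t]$. Keep the pieces with $rt\le aL(1+q_r)$, where $a$ is a large absolute constant, and let $\rho(t)$ be the largest kept $r$. As $1+q_r\lesssim W$, the discarded pieces have total $L_1$ norm on the block

$$\lesssim WMe^{-caL/2}\sum_rrt\,e^{-c'rt/W}\lesssim W^2Me^{-caL/2},$$

with an absolute $c'>0$. This is at most $\nu/2$ for large $a$, because $L>1$ and $W^2M/\nu\le e^{2L}$.

On the kept pieces, replace the exponential by its Taylor polynomial in time, of degree $d-1$, about $t$. Since $\operatorname{Re}s\le0$, the remainder is at most $(2t\rho(t))^d/d!$. This is at most $e^{-d}$ when $d\ge2e^2t\rho(t)$. The resulting $L_1$ error is $\lesssim WMt\rho(t)e^{-d}$, which is at most $\nu/2$ for some $d\lesssim t\rho(t)+L$. Integration of this approximation of $f'$ defines $p_j$.

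Finally, for $r=\rho(t)$, either $rt\le2aL$ or $rt\le2aLq_r$. The left endpoints $t$ form a geometric progression with ratio $2$. Therefore

$$\sum_tt\rho(t)\le2aLJ+4aL\sum_rq_r\lesssim(J+W)L,$$

which completes (A.10). ∎

### Proposition 1 proof

The model $G_1=Z(2\hat R-R)/\hat R^2$ belongs to the fitted family, and

$$G-G_1=G\,\big((\hat R-R)/\hat R\big)^2.$$

Hence $\mu=\|G-G_1\|_1\le\|G\|_1\|(\hat R-R)/\hat R\|_1^2$. The output error of $G_1$, and therefore that of $\hat G$, is at most $V(\nu+\mu)$. Their unit step responses differ by at most $2(\nu+\mu)$ on $[0,T]$.

Theorem 1 with denominator $\hat R^2$ gives $\|\hat G-G_1\|_1\lesssim W(\hat R)(\nu+\mu)$. Adding $\mu$ proves (6). ∎
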